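# Token Ordering as Optimal Stopping: Asymptotically Optimal Sublinear-Query Unmasking for Spiked-Tensor Targets over Any Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion sampler must decide which tokens to reveal next. Reward-guided controllers such as DPRM use a small table indexed by phase and confidence. We determine how close a table can come to the best possible order when the target is the posterior of a mixed spiked-tensor model. The vocabulary is any finite set of unit-norm embeddings, and the length $n$ tends to infinity. We consider all samplers that make $o(n)$ gradient queries, choose positions before drawing their values, and never remask. Their order and denoiser are otherwise arbitrary.

The least teacher-forced log-loss of such samplers equals the value of an optimal stopping problem for a single token, under a constraint on embedding variance. The same holds for the least mistake rate. A message-passing denoiser with a finite table, indexed by phase and predicted distribution, comes arbitrarily close to this value in a number of steps independent of $n$.

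We also construct models with vocabulary size $V$ where the best table has log-loss at most $\varepsilon\log V$ per token. With the same denoiser, confidence ordering and all tables over phase and a given number of equal-width confidence bins have log-loss at least $(1-\varepsilon)\log V$. Finally, we solve the stopping problem to leading order for a class of large vocabularies, where the best order ranks tokens by the ratio of entropy to variance.

## 1. Introduction

Masked diffusion language models can write their tokens in any order (Sahoo et al., 2024). With exact conditionals and one token per step, every order that picks a position before drawing its value produces the same law. Order begins to matter when the denoiser is computationally bounded. Some conditionals are then much harder than others, and a good order avoids them (Kim et al., 2025). The usual rule reveals the most confident tokens first, although it is known to restrict exploration (Fang et al., 2026).

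Anonymous (2026) ask whether confidence can be beaten, and propose DPRM. Their ideal controller is a Doob transform over whole sequences. Their practical controller is a table with one reward statistic per phase and confidence bin. The cost of this compression enters their analysis as an unevaluated bias term, and their advantage over confidence is derived from an assumed score gap.

This leaves a basic question: *what is the best token order for a computationally bounded denoiser, and can a table attain it?* We answer it for spiked-tensor posteriors. This is a standard family in which random-order generation is predicted to meet a computational barrier (Ghio et al., 2024).

The answer rests on one reduction. Gradient queries act on all masked tokens as a Gaussian channel with a common signal-to-noise ratio $\gamma$. This ratio can grow only while the total embedding variance of the masked tokens stays below an explicit curve $\varphi(\gamma)$. Revealing a token removes its variance and, under log-loss, costs its entropy. The tokens interact only through this variance cap, so ordering becomes a stopping problem for one token.

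We prove that no sampler with $o(n)$ queries beats the value of this problem, and that a finite table approaches it. We then evaluate the problem in three families, summarized in Table 1. Appendix A discusses earlier work and credits the tools we use.

*Table 1. Results per token as $n\to\infty$. A blind order, such as left-to-right or random order, is chosen independently of the data.*

| Setting | Best table | Comparison | Theorem |
|---|---|---|---|
| Any model of Section 2.1 | loss $\le\ell^\star+\varepsilon$ | every $o(n)$-query sampler: $\ge\ell^\star$ | 3.1 |
| A constructed two-type model | log-loss $\le\varepsilon\log V$ | confidence, confidence-bin tables, blind orders: $\ge(1-\varepsilon)\log V$ | 4.1 |
| Large candidate sets, under two crossing conditions | KL $o(\log V)$ | blind orders: $\Omega(\log V)$ | 4.2 |
| Any centered vocabulary, suitable interactions | KL arbitrarily small | blind orders: bounded away from $0$ | 4.3 |

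## 2. Stopping Tables as a Plug-in Ordering Module

### 2.1. A Generic View of Token Ordering with a Bounded Denoiser

**Targets.** The vocabulary $\mathcal V\subset\mathbb R^d$ consists of $V\ge2$ distinct unit vectors. A *belief* is an element of the probability simplex $\Delta$ over $\mathcal V$. Priors $\pi_1^0,\dots,\pi_n^0$ are drawn independently from a finitely supported law $\mu_0$ on $\Delta$. The tokens $X_i\sim\pi_i^0$ are then drawn independently. We view $X$ as a vector in $\mathbb R^{nd}$, so $\|X\|^2=n$.

Fix a nonzero polynomial $\xi(q)=\sum_{p=2}^{p_{\max}}b_pq^p$ with all $b_p\ge0$. The *prompt* consists of the priors and the tensors

$$Y^{(p)}=\sqrt{b_p}\,n^{-(p-1)/2}X^{\otimes p}+W^{(p)},$$

where the $W^{(p)}$ have independent standard normal entries. The target is the law of $X$ given the prompt:

$$p_*(x)\propto e^{F(x)}\prod_i\pi_i^0(x_i),\qquad F(u)=\sum_p\sqrt{b_p}\,n^{-(p-1)/2}\langle Y^{(p)},u^{\otimes p}\rangle .$$

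A *model* is a triple $(\mathcal V,\mu_0,\xi)$. It stays fixed as $n\to\infty$.

**Samplers.** A sampler knows the model, the priors and a private seed $\omega$. It makes two kinds of move, each an arbitrary measurable function of what it has seen:

1. *Query:* choose $u\in\mathbb R^{nd}$ and receive $F(u)$ and $\nabla F(u)$.
2. *Reveal:* choose a set of masked positions and a prediction $\widehat\pi_i\in\Delta$ for each.

At test time, the revealed tokens are drawn independently from the predictions. Under teacher forcing, they are set to $X_i$. Every position is revealed exactly once.

A sampler is *blind* if it reveals positions along a permutation determined by its seed. Its batch sizes, queries and predictions remain arbitrary.

**Losses.** The teacher-forced loss is $\mathcal L_n=\frac1n\mathbb E\sum_i\ell(\widehat\pi_i,X_i)$. We treat two choices, which correspond to the log-probability and token-recovery utilities of DPRM:

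$$\ell(\widehat\pi,x)=-\log\widehat\pi(x)\qquad\text{and}\qquad\ell(\widehat\pi,x)=\mathbf 1\{x\ne\arg\max\widehat\pi\}.$$

Ties are broken in a fixed way. The least expected loss under a belief $\pi$ is $c(\pi)=\mathsf H(\pi)$, the entropy, in the first case. It is $c(\pi)=1-\max\pi$ in the second. Both are continuous and concave.

Let $\widehat p_\omega$ be the test-time output law given the prompt and seed. Each output has a unique reveal path. Hence, for log-loss,

$$\mathrm{KL}_n:=\tfrac1n\mathbb E\,\mathrm{KL}(p_*\|\widehat p_\omega)=\mathcal L_n-\mathsf h_n,\qquad\mathsf h_n:=\tfrac1n\mathsf H(X\mid\text{prompt}).\tag{1}$$

### 2.2. The single-token problem and the table controller

For a belief $\pi$, let $m(\pi)$ be its mean embedding and $v(\pi)=1-\|m(\pi)\|^2$ its embedding variance. Draw $\pi_0\sim\mu_0$ and $x\sim\pi_0$. Observe $h_\gamma=\gamma x+B_\gamma$, where $B$ is a standard Brownian motion in $\mathbb R^d$. The posterior

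$$\pi_\gamma(y)\propto\pi_0(y)e^{\langle h_\gamma,y\rangle}$$

is the *belief process*. Put $M(\gamma)=\mathbb Ev(\pi_\gamma)$ and $\mathsf H_0=\mathbb E\mathsf H(\pi_0)$. We exclude the trivial case $M(0)=0$.

Set $\Gamma=\xi'(1)$ and define the *variance cap* $\varphi:[0,\Gamma]\to[0,1]$ by

$$\varphi(\xi'(q))=1-q .$$

A *stopping rule* is a stopping time $\tau\le\Gamma$ for the filtration of $(\pi_0,h)$, enlarged by an independent seed. Its surviving variance is

$$g_\tau(\gamma)=\mathbb E[v(\pi_\gamma);\tau>\gamma].$$

Call $\tau$ *feasible* if $g_\tau\le\varphi$ on $[0,\Gamma]$, and define

$$\ell^\star=\inf\{\mathbb Ec(\pi_\tau):\tau\text{ feasible}\}.\tag{2}$$

For log-loss, the objective is an area (see Appendix B.1):

$$\mathbb E\mathsf H(\pi_\tau)=\mathsf H_0-\frac12\int_0^\Gamma g_\tau .\tag{3}$$

Algorithm 1 turns stopping rules into samplers. Its denoiser is Bayes approximate message passing, with a projection in place of the Onsager correction. Only line 2 concerns the order.

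**Algorithm 1** Table-guided unmasking

*Require:* tables $\rho_0,\dots,\rho_K:\Delta\to[0,1]$ with $\rho_K\equiv1$; smoothing $\eta\in(0,1)$.

Start with $\widetilde h=0$, $\widetilde\gamma=0$ and an empty orthonormal list. For each phase $k=0,\dots,K$:

1. Set $\widetilde\pi_i(y)\propto\pi_i^0(y)e^{\langle\widetilde h_i,y\rangle}$.
2. Select each masked $i$ independently with probability $\rho_k(\widetilde\pi_i)$.
3. Reveal the selected positions with predictions $(1-\eta)\widetilde\pi_i+\eta/V$. Stop if $k=K$.
4. Let $u_i$ be the token at $i$ if it is revealed, and $m(\widetilde\pi_i)$ otherwise.
5. Extend the list by one vector so that its span contains $u$. Let $\Pi$ project onto this span.
6. Query $u$ and put $\gamma'=\xi'(\|u\|^2/n)$. Update
$$\widetilde h\leftarrow(I-\Pi)\nabla F(u)+\Pi\widetilde h+(\gamma'-\widetilde\gamma)u,\qquad\widetilde\gamma\leftarrow\gamma'.$$

## 3. Theoretical Guarantee

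This section has three results, each valid for every model of Section 2.1. Theorem 3.1 identifies the optimum and shows that tables approach it. Theorem 3.2 expresses the optimum through a process reward. Proposition 3.3 bounds what blind orders can achieve.

**Tables are asymptotically optimal.**

**Theorem 3.1 (Optimal token ordering).** *Fix a model and either of the two losses.*

*(a) Every sequence of samplers making $o(n)$ queries satisfies $\liminf_n\mathcal L_n\ge\ell^\star$.*

*(b) For every $\varepsilon>0$ there are $K$, $\eta$, a finite partition of $\Delta$ and tables constant on its cells, all independent of $n$, for which Algorithm 1 satisfies $\limsup_n\mathcal L_n\le\ell^\star+\varepsilon$. For log-loss one can take $K=O(\varepsilon^{-1}\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending only on $\Gamma$.*

Part (a) ranges over the order and the denoiser together. It covers learned planners and lookahead by rollouts, provided that they access the tensors through the query budget. Part (b) shows that none of these gains anything asymptotically over a rule that sees only the phase and one token's bucket. The proofs are in Appendices B.2 to B.4.

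**The process reward prices variance.**

**Theorem 3.2 (Dual form).** *For either loss,*

$$\ell^\star=\sup_{\lambda}\left\{\inf_\tau\mathbb E\Big[c(\pi_\tau)+\int_0^\tau\lambda(\gamma)v(\pi_\gamma)\,d\gamma\Big]-\int_0^\Gamma\lambda\varphi\right\}.\tag{4}$$

*Here $\lambda$ ranges over bounded measurable nonnegative functions, and $\tau$ over all stopping rules.*

A masked token pays at rate $\lambda(\gamma)$ for the variance that it holds, and pays $c$ when it is revealed. The inner problem is an unconstrained Markov stopping problem. Its value function depends only on $\gamma$ and one belief, and plays the role that the sequence-level Doob reward plays in DPRM. The proof is in Appendix B.1.

**Blind orders.** Define

$$g_{\rm bl}(\gamma)=M(\gamma)\min\Big\{1,\min_{\sigma\le\gamma}\frac{\varphi(\sigma)}{M(\sigma)}\Big\},\qquad\ell_{\rm bl}=\mathsf H_0-\frac12\int_0^\Gamma g_{\rm bl}.$$

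**Proposition 3.3.** *For log-loss, every sequence of blind samplers making $o(n)$ queries satisfies*

$$\liminf_n\mathcal L_n\ge\ell_{\rm bl}\qquad\text{and}\qquad\liminf_n\mathrm{KL}_n\ge\ell_{\rm bl}-\ell^\star.$$

## 4. Case Studies

### 4.1. Tokens with candidate sets

In a *candidate-set model*, each position has type $j\in\{1,\dots,J\}$ with probability $w_j>0$. Its prior is uniform on $N_j$ tokens

$$\sqrt{1-a_j}\,f_0+\sqrt{a_j}\,f_{j,y},\qquad1\le y\le N_j,$$

where the vectors $f_0,f_{j,y}$ are orthonormal and $a_j\in(0,1]$. The value $a_j=1$ gives one-hot embeddings. A small $a_j$ describes near-synonyms.

Confidence measures how concentrated a belief is, but not how far apart its candidates are. The resulting loss can be nearly that of uniform guessing.

**Theorem 4.1 (Worst case for confidence).** *Let $\bar c=\log V$ for log-loss and $\bar c=1$ for mistakes. For every $\varepsilon>0$ and every integer $N_{\rm bin}\ge1$, there is a two-type candidate-set model with $\ell^\star<\varepsilon\bar c$ in which each of the following has $\liminf_n\mathcal L_n\ge(1-\varepsilon)\bar c$:*

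1. *Algorithm 1 with any fixed $K$, when line 2 selects the masked positions of highest confidence, or of lowest entropy, in any batch sizes;*
2. *Algorithm 1 with any fixed $K$ and any tables that see a belief only through its confidence $\max\widetilde\pi_i$, placed in $N_{\rm bin}$ equal-width bins;*
3. *every blind sampler making $o(n)$ queries.*

Thus a fixed grid of confidence bins cannot replace the belief buckets in Theorem 3.1, whatever rewards are used to fill the table.

For large candidate sets, we can solve (2) to leading order. Fix $w_j$, $a_j$, numbers $0<T_1<\dots<T_J$ and a polynomial $\xi_0$ as in Section 2.1. Let

$$N_j=\lceil e^{sa_jT_j/2}\rceil,\qquad\xi=s\xi_0,\qquad s\to\infty,$$

so that $\log V=\Theta(s)$. Put $\Gamma_0=\xi_0'(1)$. Let $\varphi_0$ be the cap of $\xi_0$, extended by zero beyond $\Gamma_0$, and let

$$M_\infty(t)=\sum_{j:T_j>t}w_ja_j .$$

**Theorem 4.2 (Large vocabularies).** *Consider log-loss, with $n\to\infty$ before $s\to\infty$.*

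*(a) We have*

$$\ell^\star=\frac s2\int_0^\infty(M_\infty-\varphi_0)_++o(s).$$

*Stopping the types in increasing order of $T_j$ attains this value up to $o(s)$.*

*(b) Suppose that, for some $t_0\in[0,\Gamma_0]$, we have $M_\infty\le\varphi_0$ on $[0,t_0)$ and $M_\infty\ge\varphi_0$ on $(t_0,\Gamma_0]$. Then suitable tables achieve $\limsup_n\mathrm{KL}_n=o(\log V)$.*

*(c) Suppose that some $T_j<\Gamma_0$ satisfies $M_\infty(T_j)>\varphi_0(T_j)$. Then every blind sampler making $o(n)$ queries has $\liminf_n\mathrm{KL}_n=\Omega(\log V)$.*

Asymptotically, $sT_j/2$ is the entropy of the type-$j$ prior divided by its variance. For one-hot embeddings, ranking by this ratio agrees with ranking by initial confidence. For other embeddings, the two rankings can be opposite.

Parts (b) and (c) can hold together with only pairwise interactions. An example is $\xi_0(q)=q^2/2$ with two equally likely one-hot types and $(T_1,T_2)=(3/4,1)$.

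### 4.2. Tokens with identical priors

When all priors are equal, any gain over a blind order must come from adapting to the run. Such a gain exists for every centered vocabulary.

**Theorem 4.3 (Gain from adaptivity).** *Let the embeddings sum to zero, let every prior be uniform, and let $\xi'(q)=q/2+Aq^p$. There is $A_0$, depending only on $\mathcal V$, such that for every $A>A_0$ and all $p\ge p_0(A,\mathcal V)$:*

- *suitable tables make $\limsup_n\mathrm{KL}_n$ arbitrarily small;*
- *every blind sampler making $o(n)$ queries has $\liminf_n\mathrm{KL}_n\ge\ell_{\rm bl}-\ell^\star>0$.*

The stopping rule in the proof sets aside the tokens that become nearly certain early, and reveals them last.

## 5. Conclusion, Limitation and Future Work

For spiked-tensor targets and $o(n)$-query samplers, the best token order solves a single-token stopping problem, and a finite table over phase and belief approaches it. This supports the tabular form of DPRM. It also suggests including embedding variance among the features used to form buckets.

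The results have several limits. The targets are mean-field and have no positional structure. The lower bound does not cover remasking, selection after sampling, or a linear number of queries. The KL divergence is per token and conditional on the seed, so a small value does not imply closeness in total variation. The number of buckets may be large, and the gap in Theorem 4.3 may be small. We construct the tables from the model and do not prove that DPRM's online estimator learns them. Learning the price $\lambda$ from rewards, and testing variance-aware buckets on trained models, are natural next steps.

## A. Additional Related Work

**Token ordering.** Kim et al. (2025) relate ordering to hard conditionals, and Kim et al. (2026) align the training order with the decoding order. Mohamud et al. (2026) learn an order with an auxiliary network. Cai and Li (2026) use entropy to set batch sizes under a random order and an exact denoiser. These works do not identify the optimal order for a bounded denoiser.

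**Sampling from random models.** The barrier for random-order decimation was studied by Montanari et al. (2007). Ghio et al. (2024) located it for spin glasses using methods of statistical physics. Proposition 3.3 is a rigorous query-model form of that barrier. El Alaoui et al. (2023) prove Wasserstein guarantees for Gaussian diffusion with a message-passing denoiser.

The closest work on order is Bhatt et al. (2026). They prove that a reversed leaf-removal order samples random XORSAT up to its dynamical threshold, and that causal confidence-based orders do no better there than a random one. Their order is specific to XORSAT. Theorem 3.1 gives matching upper and lower bounds for all the vocabularies and signal strengths in our family.

**Origins of the tools.** Gaussian conditioning for iterative algorithms is due to Bolthausen (2014) and Bayati and Montanari (2011). Message passing is known to be optimal for estimation among first-order methods (Celentano et al., 2020; Montanari and Wu, 2024), and Fu et al. (2026) treat polynomials of degree $o(n)$. Simchowitz et al. (2018) use change of measure against adaptive queries.

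Identity (3) is a stopped form of the I-MMSE relation (Guo et al., 2005), and its reading as an area follows Méasson et al. (2008). Decoupling many processes by a common price is the idea of Whittle (1988). Lemma B.7 is the standard interpolation bound (Guerra, 2003; Lesieur et al., 2017). The sharp transition used for Theorem 4.2 is a simple case of the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020).

## B. Formal Statements and Proofs

### B.1. The belief process and proof of Theorem 3.2

Let $C(\pi)$ be the covariance of the embedding under $\pi$. Since $C\succeq0$ and $\operatorname{tr}C=v\le1$, we have $\|C\|\le v$ and $\operatorname{tr}C^2\le v^2\le v$.

The filtering equation (Liptser and Shiryaev, 2001) reads

$$d\pi_\gamma(y)=\pi_\gamma(y)\langle y-m(\pi_\gamma),d\overline B_\gamma\rangle,$$

where $\overline B$ is a Brownian motion in the observation filtration. So $\pi_\gamma$ is a bounded continuous martingale and a Markov process. Write $\mathsf P_t$ for its semigroup. By the explicit posterior formula, $\mathsf P_tf(\pi)$ is jointly continuous in $(t,\pi)$ for continuous $f$. Itô's formula gives

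$$dv=-\operatorname{tr}C^2\,d\gamma-2\langle Cm,d\overline B\rangle,\qquad d\mathsf H=-\tfrac12v\,d\gamma+d(\text{martingale}).\tag{5}$$

The first identity shows that $g_\tau$ is nonincreasing and that $M(\gamma)\ge e^{-\gamma}M(0)>0$. The second gives (3) by optional stopping.

**Lemma B.1 (Creating slack).** *For $\eta\in(0,1)$, put $\Gamma_\eta=\xi'(1-\eta)$. Given a stopping rule $\tau$, let $\tau^\eta$ equal $0$ with probability $\eta$, independently, and $\tau\wedge\Gamma_\eta$ otherwise. Then*

$$g_{\tau^\eta}=(1-\eta)g_\tau\mathbf 1_{[0,\Gamma_\eta)},\qquad\mathbb Ec(\pi_{\tau^\eta})\le\mathbb Ec(\pi_\tau)+\epsilon(\eta),$$

*where $\epsilon(\eta)\to0$ as $\eta\to0$, uniformly in $\tau$. If $g_\tau\le\varphi+\eta^2$, then $\tau^\eta$ is feasible. For log-loss and feasible $\tau$, one can take $\epsilon(\eta)=\eta\Gamma/2$.*

*Proof.* The first identity is immediate. For the second, take

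$$\epsilon(\eta)=\eta\|c\|_\infty+\mathbb E\max_{\Gamma_\eta\le\gamma\le\Gamma}|c(\pi_\gamma)-c(\pi_{\Gamma_\eta})|.$$

On $[0,\Gamma_\eta)$ we have $\varphi\ge\eta$, so $(1-\eta)(\varphi+\eta^2)\le\varphi$. Finally, a feasible $\tau$ has $g_\tau-g_{\tau^\eta}\le\eta$ everywhere, and (3) applies. □

*Proof of Theorem 3.2.* For feasible $\tau$,

$$\mathbb E\int_0^\tau\lambda v=\int\lambda g_\tau\le\int\lambda\varphi.$$

Hence the right side of (4) is at most $\ell^\star$.

For the converse, suppose that $\int(g_{\tau_j}-\varphi)_+\to0$. Fix $\delta>0$. By monotonicity, uniformly in $\gamma\ge\delta$,

$$g_{\tau_j}(\gamma)\le\frac1\delta\int_{\gamma-\delta}^\gamma g_{\tau_j}\le\varphi(\gamma-\delta)+o(1).$$

For $\gamma<\delta$ we have $g_{\tau_j}\le1=\varphi(0)$. Since $\varphi$ is uniformly continuous, $\sup(g_{\tau_j}-\varphi)_+\to0$. Lemma B.1 then gives $\liminf_j\mathbb Ec(\pi_{\tau_j})\ge\ell^\star$.

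It follows that $(0,\ell^\star-\varepsilon)$ lies outside the closure of

$$\mathcal C=\{(f,t)\in L^1[0,\Gamma]\times\mathbb R:\ f\ge g_\tau-\varphi\text{ and }t\ge\mathbb Ec(\pi_\tau)\text{ for some }\tau\}.$$

This set is convex, because stopping rules can be mixed. By Hahn–Banach there is $(\lambda,\lambda_0)\in L^\infty\times\mathbb R$ with

$$\int\lambda f+\lambda_0t>\lambda_0(\ell^\star-\varepsilon)\qquad\text{on }\mathcal C.$$

The set $\mathcal C$ is closed under increasing $f$ or $t$, so $\lambda\ge0$ and $\lambda_0\ge0$. It contains a point $(0,t)$, so $\lambda_0>0$. Dividing by $\lambda_0$ proves (4). □

### B.2. Reduction to independent beliefs

Fix a teacher-forced sampler. After padding, it makes exactly $K=o(n)$ queries. At query $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ so that the query lies in the span of $e_1,\dots,e_k$. Let $\Pi_k$ project onto that span. Put $r_k=\langle X,e_k\rangle/\sqrt n$, so that $\|r\|\le1$.

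#### B.2.1. Step 1: simulating the queries

Let $\mathcal A_k$ be the set of multi-indices $\alpha\in\mathbb N^K$ with $1\le|\alpha|<p_{\max}$ whose last nonzero entry is $\alpha_k$. Put $\kappa_\alpha^2=b_{|\alpha|+1}(|\alpha|+1)!/\alpha!$. The multinomial theorem gives

$$\sum_\alpha\kappa_\alpha^2z^\alpha z'^\alpha=\xi'(\langle z,z'\rangle).\tag{6}$$

Let $\mathbb P$ be the following experiment. After choosing $e_k$, the sampler receives

$$G_\alpha=\kappa_\alpha r^\alpha X+Z_\alpha,\qquad\alpha\in\mathcal A_k,$$

where the $Z_\alpha\sim N(0,I_{nd})$ are fresh and independent.

**Lemma B.2 (Simulation).** *From these vectors and independent noise, one can compute answers to the queries so that the run has its original joint law with $X$. If $u$ is the $k$-th query and $\widetilde r_j=\langle u,e_j\rangle/\sqrt n$, the answer satisfies*

$$(I-\Pi_k)\nabla F(u)=\sum_{\alpha\in\mathcal A_1\cup\dots\cup\mathcal A_k}\kappa_\alpha\widetilde r^{\,\alpha}(I-\Pi_k)G_\alpha .\tag{7}$$

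*Proof.* In the coordinates of any orthonormal basis, write

$$F(u)=\sum_\beta\theta_\beta y_\beta u^\beta,\qquad\theta_\beta^2=b_{|\beta|}n^{1-|\beta|}|\beta|!/\beta!.$$

Given $X$, the $y_\beta$ are independent with law $N(\theta_\beta X^\beta,1)$.

Complete $e_1,\dots,e_k$ to a basis. Let $F_k$ collect the terms of degree at most one in the coordinates after $k$. It does not depend on the completion, and it determines $F$ and $\nabla F$ on the range of $\Pi_k$. Also $F_0=0$.

Condition on $X$, the priors, the seed, and $(e_j,F_j)_{j<k}$. Suppose inductively that the coefficients outside $F_{k-1}$ keep the law above, in every completion of the basis. The vector $e_k$ is a function of the conditioned variables, so we may use a completion that starts with it. Exposing the coefficients of $F_k-F_{k-1}$ leaves the others independent, with their law unchanged. This continues the induction.

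The newly exposed indices are exactly $\beta=\alpha+\delta_j$ with $\alpha\in\mathcal A_k$ and $j\ge k$, where $\delta_j$ is the $j$-th unit index. Each arises once. The mean of $y_\beta$ is $\kappa_\alpha r^\alpha\langle X,e_j\rangle$ for $j>k$. For $j=k$ it is the same expression divided by $\sqrt{\alpha_k+1}$. We may therefore set

$$y_{\alpha+\delta_j}=\langle G_\alpha,e_j\rangle\quad(j>k),\qquad y_{\alpha+\delta_k}=\frac{\langle G_\alpha,e_k\rangle+\sqrt{\alpha_k}\,\zeta_\alpha}{\sqrt{\alpha_k+1}},$$

with independent standard normals $\zeta_\alpha$. Differentiating in a coordinate $j>k$ at $u$ gives (7). □

#### B.2.2. Step 2: freezing the overlaps

Let $\mathcal Z$ be the set of points of $n^{-1/2}\mathbb Z^K$ in the unit ball. For $z\in\mathcal Z$, let $\mathbb Q_z$ be the experiment in which the same sampler receives $G_\alpha=\kappa_\alpha z^\alpha X+Z_\alpha$. Define

$$\gamma_k=\xi'(z_1^2+\dots+z_k^2)\le\Gamma,\qquad h(\gamma_k)=\sum_{\alpha\in\mathcal A_1\cup\dots\cup\mathcal A_k}\kappa_\alpha z^\alpha G_\alpha .$$

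Between these times, interpolate $h$ with independent Brownian bridges. After $\gamma_K$, continue it as a Brownian motion with drift $X$.

By (6), under $\mathbb Q_z$ we have $h(\gamma)=\gamma X+B(\gamma)$ for a standard Brownian motion $B$. Let $\pi_i(\gamma)$ be the belief computed from $\pi_i^0$ and $h_i(\gamma)$, whether or not $i$ has been revealed. These are $n$ independent copies of the belief process. Put $\tau_i=\gamma_k$ if $i$ is revealed after exactly $k$ queries.

Rotate the block $(G_\alpha)_{\alpha\in\mathcal A_k}$ in the index $\alpha$. This shows that the block is a function of $h(\gamma_k)-h(\gamma_{k-1})$ and of noise independent of $(X,h)$. Add that noise to the seed. The sampler then sees $X$ only through $h$ and the tokens that it reveals.

Revealing an adaptively chosen coordinate of a product measure leaves the other coordinates unchanged in law. So the following holds under $\mathbb Q_z$.

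**Product property.** *At any point of the run, with current time $\gamma$, condition on the seed, the priors, the path of $h$ up to $\gamma$, and the tokens revealed so far. The masked tokens are independent with laws $\pi_i(\gamma)$. Their beliefs continue as independent belief processes.*

Let $\widehat r\in\mathcal Z$ be obtained by rounding each coordinate of $r$ toward zero.

**Lemma B.3 (Transfer).** *Suppose that events $E_z$ satisfy $\max_z\mathbb Q_z(E_z)\le e^{-bn}$ for some $b>0$ and all large $n$. Then $\mathbb P(E_{\widehat r})\to0$.*

*Proof.* For every $t>0$,

$$|\mathcal Z|\le e^{tn}\Big(\sum_{j\in\mathbb Z}e^{-tj^2}\Big)^K.$$

Hence $|\mathcal Z|=e^{o(n)}$. With $D_\alpha=\kappa_\alpha(r^\alpha-z^\alpha)$ and $Z_\alpha$ the noise under $\mathbb P$,

$$\log\frac{d\mathbb P}{d\mathbb Q_z}=\sum_\alpha D_\alpha\langle X,Z_\alpha\rangle+\frac n2\sum_\alpha D_\alpha^2.$$

Evaluate this at $z=\widehat r$. By (6),

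$$\sum_\alpha D_\alpha^2=\sum_ppb_p\big\|r^{\otimes(p-1)}-\widehat r^{\,\otimes(p-1)}\big\|^2=O(\|r-\widehat r\|^2)=O(K/n).$$

For $\alpha\in\mathcal A_k$, the number $D_\alpha$ is determined before $Z_\alpha$ is drawn. The first sum in the log-likelihood ratio is therefore a $\mathbb P$-martingale with variance $O(K)$. So the ratio is at most $e^{bn/2}$ with probability tending to one. Summing over the values of $\widehat r$ gives

$$\mathbb P(E_{\widehat r})\le o(1)+|\mathcal Z|e^{bn/2}e^{-bn}\to0.\qquad\square$$

From now on, $\gamma_k$, $h$, $\pi_i$ and $\tau_i$ are evaluated at $z=\widehat r$ under $\mathbb P$. We write $o_P$ for convergence in $\mathbb P$-probability.

#### B.2.3. Step 3: consequences for every sampler

Put

$$\widehat g(\gamma)=\frac1n\sum_iv(\pi_i(\gamma))\mathbf 1\{\tau_i>\gamma\}.$$

At a given point of the run, let $\mathbf m\in\mathbb R^{nd}$ have entry $X_i$ at revealed positions and $m(\pi_i(\gamma))$ at masked positions.

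**Lemma B.4.** *The following statements hold under $\mathbb P$.*

*(i) For each fixed $k$, at the moment of query $k$, we have $\|\Pi_k(X-\mathbf m)\|=o_P(\sqrt n)$.*

*(ii) For each fixed $\gamma\in[0,\Gamma]$, we have $\widehat g(\gamma)\le\varphi(\gamma)+o_P(1)$.*

*(iii) We have $\frac1n\sum_i\ell(\widehat\pi_i,X_i)\ge\frac1n\sum_ic(\pi_i(\tau_i))-o_P(1)$.*

*(iv) For each bounded measurable $\lambda\ge0$,*

$$\frac1n\sum_ic(\pi_i(\tau_i))+\int_0^\Gamma\lambda\widehat g\ \ge\ \inf_\tau\mathbb E\Big[c(\pi_\tau)+\int_0^\tau\lambda v\Big]-o_P(1).$$

*Proof.* In each case we prove an exponential bound under $\mathbb Q_z$, uniformly in $z$, and apply Lemma B.3.

(i) Consider any point of the run at which $\Pi_k$ is known. By the product property and Hoeffding's inequality, a known unit vector $e$ has $\langle e,X-\mathbf m\rangle>t$ with probability at most $e^{-t^2/2}$. A $1/2$-net of the unit sphere in the range of $\Pi_k$ gives

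$$\mathbb Q_z\big(\|\Pi_k(X-\mathbf m)\|>\varepsilon\sqrt n\big)\le5^Ke^{-\varepsilon^2n/8}.\tag{8}$$

(ii) If $\gamma\ge\gamma_K$, then $\widehat g(\gamma)=0$. Otherwise let $\gamma_{k-1}\le\gamma<\gamma_k$. The index $k$ depends only on $z$, and $\Pi_k$ is known at time $\gamma$, so (8) applies at that time. There $\|\mathbf m\|^2/n=1-\widehat g(\gamma)$. Under $\mathbb P$ we obtain

$$1-\varphi(\gamma)\le\sum_{j\le k}\widehat r_j^{\,2}\le\frac{\|\Pi_kX\|^2}n\le\frac{\|\mathbf m\|^2}n+o_P(1).$$

(iii) List the tokens in reveal order. Given the past, each has law $\pi_i(\tau_i)$. For a bounded loss, Azuma's inequality gives

$$\frac1n\sum_i\ell(\widehat\pi_i,X_i)=\frac1n\sum_i\mathbb E_{y\sim\pi_i(\tau_i)}\ell(\widehat\pi_i,y)+o_P(1).\tag{9}$$

This proves the claim for mistakes. For log-loss, apply (9) to the loss truncated at $b$. The truncated loss is at least $-\log(\widehat\pi(y)+e^{-b})$, whose mean under $\pi$ is at least $\mathsf H(\pi)-\log(1+Ve^{-b})$. Then let $b\to\infty$.

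(iv) Put $\Xi_i(\gamma)=c(\pi_i(\gamma))+\int_0^\gamma\lambda v(\pi_i)$. The left side of (iv) equals $\frac1n\sum_i\Xi_i(\tau_i)$. Fix a grid $\sigma_j=j\Gamma/R$ for $0\le j\le R$, and define

$$S_{i,R}=\Xi_i(\Gamma),\qquad S_{i,j}=\min\big\{\Xi_i(\sigma_j),\ \mathbb E[S_{i,j+1}\mid\pi_i(\gamma),\gamma\le\sigma_j]\big\}.$$

This is the Snell envelope for stopping on the grid. The $S_{i,0}$ are bounded and i.i.d., and their mean is at least the infimum in (iv).

Let $\sigma_{j(i)}$ be the first grid point at or after $\tau_i$. Then

$$\Xi_i(\sigma_{j(i)})\ge S_{i,j(i)}=S_{i,0}+\sum_{j<R}\mathbf 1\{\tau_i>\sigma_j\}(S_{i,j+1}-S_{i,j}).$$

Fix $j$ and condition on the run through time $\sigma_j$. By the product property, the corresponding terms are independent over $i$. They are bounded and have nonnegative means. Hoeffding's inequality therefore bounds each of the $R$ averages below by $-o_P(1)$.

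Finally, $|\Xi_i(\tau_i)-\Xi_i(\sigma_{j(i)})|$ is at most the modulus of continuity of $\Xi_i$ at scale $\Gamma/R$. These moduli are bounded and i.i.d., and their mean tends to zero as $R\to\infty$. □

### B.3. Proofs of Theorem 3.1(a) and Proposition 3.3

*Proof of Theorem 3.1(a).* By Lemma B.4(ii) and bounded convergence, $\mathbb E\int(\widehat g-\varphi)_+\to0$. Parts (iii) and (iv) then bound the empirical loss below by the expression in braces in (4), up to $o_P(1)$. The loss is nonnegative, so the bound passes to $\liminf_n\mathcal L_n$. Take the supremum over $\lambda$ and use Theorem 3.2. □

*Proof of Proposition 3.3.* For a blind sampler, the masked set is one of the $n+1$ suffixes of a permutation independent of the beliefs. Apply Hoeffding's inequality to each suffix, and then Lemma B.3. This gives

$$\widehat g(\gamma)=f(\gamma)M(\gamma)+o_P(1),$$

where $f(\gamma)\le1$ is the masked fraction. Since $f$ is nonincreasing, Lemma B.4(ii) gives $f(\gamma)\le\varphi(\sigma)/M(\sigma)+o_P(1)$ for every $\sigma\le\gamma$. Hence $\widehat g(\gamma)\le g_{\rm bl}(\gamma)+o_P(1)$.

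Now use parts (iii) and (iv) with $\lambda\equiv1/2$. By (3), the infimum in (iv) equals $\mathsf H_0$. This proves the bound on $\mathcal L_n$.

Equation (1) and Theorem 3.1(b), proved next, give $\limsup_n\mathsf h_n\le\ell^\star$. The bound on $\mathrm{KL}_n$ follows. □

### B.4. Proof of Theorem 3.1(b)

Here $K$ is fixed. Write $\widetilde h^k$ and $\widetilde\gamma_k$ for the variables of Algorithm 1 after $k$ queries.

#### B.4.1. Step 1: the denoiser tracks the ideal beliefs

**Lemma B.5.** *With any selection rule in line 2, for every $k\le K$,*

$$\|\widetilde h^k-h(\gamma_k)\|=o_P(\sqrt n),\qquad\widetilde\gamma_k-\gamma_k=o_P(1).$$

*Proof.* We use induction, and the case $k=0$ is trivial. Let $u$ be the $k$-th query. The map from a field to its mean embedding has Jacobian $C$, so it is 1-Lipschitz. Hence $\|u-\mathbf m\|=o_P(\sqrt n)$.

Since $\Pi_ku=u$, Lemma B.4(i) gives $\|\Pi_kX-u\|=o_P(\sqrt n)$. Thus $\widetilde r_j$, $r_j$ and $\widehat r_j$ agree up to $o_P(1)$ for $j\le k$. In particular, $\widetilde\gamma_k=\gamma_k+o_P(1)$.

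There are boundedly many vectors $G_\alpha$, each of norm $O_P(\sqrt n)$. So (7) gives

$$(I-\Pi_k)\nabla F(u)=(I-\Pi_k)h(\gamma_k)+o_P(\sqrt n).$$

For $\alpha\in\mathcal A_k$, the noise $Z_\alpha$ is independent of $\Pi_k$, so $\|\Pi_kZ_\alpha\|=O_P(1)$. Therefore

$$\Pi_k\big(h(\gamma_k)-h(\gamma_{k-1})\big)=\sum_{\alpha\in\mathcal A_k}\kappa_\alpha^2\widehat r^{\,\alpha}r^\alpha\,\Pi_kX+O_P(1)=(\widetilde\gamma_k-\widetilde\gamma_{k-1})u+o_P(\sqrt n).$$

Substituting these two displays into line 6 completes the induction. □

#### B.4.2. Step 2: state evolution

Given tables $\rho$, set $\bar\gamma_0=0$ and $\nu_0=\mu_0$, and define

$$\varphi(\bar\gamma_{k+1})=\int(1-\rho_k)v\,d\nu_k,\qquad\nu_{k+1}=\big((1-\rho_k)\nu_k\big)\mathsf P_{\bar\gamma_{k+1}-\bar\gamma_k}.\tag{10}$$

The times $\bar\gamma_k$ are nondecreasing because $\mathsf P_tv\le v$. Put $\mathcal J(\rho)=\sum_{k\le K}\int\rho_kc\,d\nu_k$.

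**Lemma B.6.** *If the $\rho_k$ are continuous, then Algorithm 1 satisfies*

$$\limsup_n\mathcal L_n\le\mathcal J(\rho)-\log(1-\eta).$$

*The same holds for $n$-dependent tables that converge uniformly to the $\rho_k$.*

*Proof.* We claim that $\gamma_k\to\bar\gamma_k$ in probability. We also claim that $\frac1n\sum\delta_{\pi_i(\gamma_k)}$, summed over the positions masked at the start of phase $k$, converges weakly in probability to $\nu_k$. Both claims hold for $k=0$.

Assume them for $k$. By Lemma B.5, the ideal beliefs may be replaced by $\widetilde\pi_i$ in these empirical measures. The selection coins are independent, so the limit after the reveal is $(1-\rho_k)\nu_k$. Hence $1-\|u\|^2/n\to\int(1-\rho_k)v\,d\nu_k$, and Lemma B.5 gives $\gamma_{k+1}\to\bar\gamma_{k+1}$.

Let $f$ be continuous. The product property, Hoeffding's inequality and Lemma B.3 give

$$\frac1n\sum_{i\text{ masked}}\Big[f(\pi_i(\gamma_{k+1}))-\mathsf P_{\gamma_{k+1}-\gamma_k}f(\pi_i(\gamma_k))\Big]=o_P(1).$$

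Joint continuity of $\mathsf P_tf$ now proves the claims for $k+1$.

Smoothing makes the loss bounded, so (9) applies. Its $i$-th term is at most

$$c(\widetilde\pi_i)-\log(1-\eta)+O(\|\widetilde\pi_i-\pi_i(\tau_i)\|_1),$$

with $\widetilde\pi_i$ taken at the reveal. Averaging and using bounded convergence proves the lemma. A uniform $o(1)$ change in the tables affects none of these limits. □

#### B.4.3. Step 3: from a stopping rule to a finite table

Take a feasible $\tau$ with $\mathbb Ec(\pi_\tau)\le\ell^\star+\eta$, and put $\tau'=\tau^\eta$. Define $\bar\gamma_0=0$ and

$$\varphi(\bar\gamma_{k+1})=g_{\tau'}(\bar\gamma_k).$$

Since $g_{\tau'}\le(1-\eta)\varphi$, we have $\varphi(\bar\gamma_k)\le(1-\eta)^k$. For $K=\lceil\eta^{-1}\log(1/\eta)\rceil$, it follows that $\bar\gamma_K\ge\Gamma_\eta\ge\tau'$.

Let $k_*$ be the first $k$ with $\bar\gamma_k\ge\tau'$. Set

$$\rho_k(\pi)=\Pr(k_*=k\mid k_*\ge k,\ \pi_{\bar\gamma_k}=\pi),$$

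with value $1$ where this is undefined. By the Markov property and induction, (10) produces these same times, and

$$\nu_k=\Pr(\pi_{\bar\gamma_k}\in\cdot\,,\ k_*\ge k).$$

Since $c$ is concave and the belief is a bounded martingale,

$$\mathcal J(\rho)=\mathbb Ec(\pi_{\bar\gamma_{k_*}})\le\mathbb Ec(\pi_{\tau'})\le\ell^\star+\eta+\epsilon(\eta).$$

Next we make the tables continuous, working backward from $k=K-1$. Suppose that $\rho_{k+1},\dots,\rho_K$ are continuous. By (10), the cost after phase $k$ is then a weakly continuous function of $(1-\rho_k)\nu_k$. So we can replace $\rho_k$ by a continuous function close to it in $L^1(\nu_k)$, changing $\mathcal J$ by at most $\eta/K$. After all replacements, $\mathcal J(\rho)\le\ell^\star+2\eta+\epsilon(\eta)$.

Finally, choose tables $\rho^{(j)}$ that are constant on the cells of finite partitions and converge uniformly to $\rho$. Some $\rho^{(j)}$ satisfies

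$$\limsup_n\mathcal L_n\le\mathcal J(\rho)-\log(1-\eta)+\eta .$$

Otherwise we could choose lengths $n_j\uparrow\infty$ at which $\rho^{(j)}$ violates this bound, contradicting the last sentence of Lemma B.6.

Taking $\eta$ small proves the theorem. For log-loss, $\epsilon(\eta)=\eta\Gamma/2$ gives the stated bound on $K$. □

### B.5. A lower bound on the target entropy

**Lemma B.7.** *Let $\sigma\in[0,\Gamma]$. Suppose that $\sigma=0$, or that all inner products of tokens are nonnegative. Then*

$$\mathsf h_n\ge\mathsf H_0-\frac12\int_0^\sigma M-\frac12\int_\sigma^\Gamma\varphi .$$

*Proof.* For $t\in[0,1]$, observe the tensors with each $b_p$ replaced by $tb_p$. Also observe $X$ through an independent Gaussian channel with signal-to-noise ratio $(1-t)\sigma$. Let $nI(t)$ be the mutual information between $X$ and these observations, given the priors.

The I-MMSE relation (Guo et al., 2005) states that the derivative of mutual information in the signal-to-noise ratio of a Gaussian channel is half the minimum mean-square error of its input. It gives $I(0)=\frac12\int_0^\sigma M$ and

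$$I'(t)=\tfrac12\mathbb E[\xi(1)-\xi(Q)-\sigma(1-Q)].$$

Here $Q=\langle X,X'\rangle/n$, and $X'$ is a conditionally independent posterior sample.

Write $\sigma=\xi'(q)$. If $\sigma=0$, we use $\mathbb E\xi(Q)\ge0$, which holds because each $\mathbb EQ^p$ is the expected squared norm of a posterior mean. Otherwise $Q\in[0,1]$, and convexity gives $\xi(Q)\ge\xi(q)+\sigma(Q-q)$. In both cases,

$$2I'(t)\le\xi(1)-\xi(q)-\sigma(1-q)=\int_\sigma^\Gamma\varphi .$$

The claim follows from $\mathsf h_n=\mathsf H_0-I(1)$. □

### B.6. Proof of Theorem 4.1

Fix $\theta\in(0,1/10)$ and $N>\max\{2,N_{\rm bin}\}$. We use two types:

- *Keys* have weight $\theta$, parameter $a=1$ and $N+1$ candidates.
- *Answers* have weight $1-\theta$, parameter $a=\theta^2$ and $N$ candidates.

Thus $V=2N+1$. Let $\xi'(q)=\big(q/(1-2\theta^2)\big)^p$.

**Upper bound.** Stop the keys at time $0$, and the answers at time $\gamma_*=\xi'(1-\theta^2)$. Before $\gamma_*$ we have $g_\tau\le\theta^2\le\varphi$, so this rule is feasible. Since $\gamma_*\to\infty$ as $p\to\infty$, we get $\ell^\star\le\theta\bar c+o(1)$ in that limit.

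**Lower bound.** Let $c_N$ be the value of $c$ at the answer prior, so that $c_N$ is $\log N$ or $1-1/N$. Choose $\delta>0$ so that the following hold in the sup norm:

- Beliefs within $2\delta$ of the key prior have variance at least $1/2$, confidence below $1/N$ and entropy above $\log N$.
- Beliefs within $2\delta$ of the answer prior have confidence below $1/N_{\rm bin}$ and satisfy $c\ge(1-\theta)c_N$.

Choose $\sigma>0$ so that the belief process stays within $\delta$ of its prior on $[0,\sigma]$ with probability at least $1-\theta^2$. None of these choices depends on $p$. For large $p$, we have $\varphi(\sigma)\le3\theta^2$.

Call position $i$ *calm* if $\pi_i$ stays within $\delta$ of its prior on $[0,\sigma]$. For Algorithm 1, also require that $\widetilde\pi_i$ is within $\delta$ of $\pi_i(\gamma_k)$ in every phase $k$. All fractions below are fractions of $n$, and hold up to $o_P(1)$.

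By Lemmas B.3 and B.5, at most a fraction $\theta^2$ of positions are not calm. By Lemma B.4(ii), the calm keys still masked at time $\sigma$ make up at most a fraction $6\theta^2$.

*Case 1.* Since $\theta>7\theta^2$, with high probability some calm key is revealed by time $\sigma$. Every answer always has confidence at least $1/N$ and entropy at most $\log N$. So every answer ranks ahead of that key, and all answers are revealed by time $\sigma$.

*Case 2.* Draw the selection coins in advance as independent uniform variables. Up to time $\sigma$, every calm position lies in the lowest bin. It is therefore masked at time $\sigma$ exactly when its coins survive the lowest-bin entries of the phases run so far.

These coins are independent of the type. Simultaneously for all $K+1$ phases, the same proportion $f$ of keys and of answers has surviving coins. A key with surviving coins is either calm and masked, or not calm. Thus $\theta f\le7\theta^2$, which gives $f\le7\theta$.

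*Case 3.* Every suffix of the seed's permutation contains the same proportion $f$ of the keys and of the answers, up to $o_P(1)$. At time $\sigma$, we again get $f\le7\theta$.

In every case, calm answers revealed by time $\sigma$ make up at least a fraction $1-9\theta$ of all positions. Lemma B.4(iii) gives

$$\liminf_n\mathcal L_n\ge(1-10\theta)c_N .$$

Take $\theta$ small, then $N$ large so that $c_N/\bar c$ is close to one, and then $p$ large. □

### B.7. Proof of Theorem 4.2

**Step 1: each type is learned at a sharp time.** Consider type $j$ at time $\gamma=st$, and put $\sigma=a_jst$. Then $\pi_\gamma(y)=L_y/S$, where

$$L_y=\exp\big(\sigma\mathbf 1\{y=x\}+\sqrt\sigma Z_y-\sigma/2\big),\qquad S=\sum_yL_y,$$

and the $Z_y$ are independent standard normals. We use three facts:

- $\log L_x=\sigma/2+O_P(\sqrt\sigma)$.
- $\mathbb E(S-L_x)\le N_j$.
- $\mathbb E[N_j/S]=1$, because $S/N_j$ is the density of the observation relative to pure noise.

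By Markov's inequality, $\pi_\gamma(x)$ tends in probability to $0$ if $t<T_j$, and to $1$ if $t>T_j$. Also,

$$\mathbb E[v(\pi_\gamma)\mid\text{type }j]=a_j\Big(1-\mathbb E\sum_y\pi_\gamma(y)^2\Big)=a_j\big(1-\mathbb E\pi_\gamma(x)\big).$$

Hence $M(st)\to M_\infty(t)$ for almost every $t$. Moreover, $\mathsf H_0=\frac s2\int M_\infty+O(1)$.

**Step 2: part (a).** Every feasible rule has $g_\tau\le\min\{M,\varphi\}$. By (3) and bounded convergence, this gives the lower bound on $\ell^\star$.

For the upper bound, define nonincreasing functions $f_j:[0,\Gamma_0]\to[0,1]$ by

$$w_ja_jf_j(t)=\min\Big\{w_ja_j,\ \Big(\varphi_0(t)-\sum_{l>j}w_la_l\Big)_+\Big\}.$$

Stop a type-$j$ token at an independent time with $\Pr(\tau>st)=f_j(t)$. This stops the types in order. Since $v\le a_j$ on type $j$,

$$g_\tau(st)\le\sum_jw_ja_jf_j(t)\le\varphi_0(t),$$

so the rule is feasible. By Step 1, for almost every $t$,

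$$g_\tau(st)\to\sum_{j:T_j>t}w_ja_jf_j(t)=\min\{M_\infty(t),\varphi_0(t)\}.$$

Now (3) gives the upper bound.

**Step 3: part (b).** The tokens have nonnegative inner products. Lemma B.7 with $\sigma=st_0$ gives

$$\mathsf h_n\ge\mathsf H_0-\frac s2\int\min\{M_\infty,\varphi_0\}-o(s)=\ell^\star-o(s).$$

Apply (1) and Theorem 3.1(b).

**Step 4: part (c).** Let $\vartheta=M_\infty(T_j)/M_\infty(T_j-)<1$. For small $\delta>0$ and $t\in(T_j,T_j+\delta)$, the definition of $g_{\rm bl}$ gives

$$\limsup_sg_{\rm bl}(st)\le\vartheta\,\varphi_0(T_j-\delta)<\varphi_0(T_j+\delta)\le\min\{M_\infty(t),\varphi_0(t)\}.$$

Everywhere else, $g_{\rm bl}\le\min\{M,\varphi\}$. Hence $\ell_{\rm bl}-\ell^\star=\Omega(s)$, and Proposition 3.3 applies. □

### B.8. Proof of Theorem 4.3

Here $M(0)=\varphi(0)=1$ and $\Gamma=A+1/2$. At $\gamma=\xi'(q)<\Gamma$, we have $-\varphi'/\varphi=1/\chi$, where

$$\chi=(1-q)\xi''(q)=(1-q)\big(\tfrac12+Apq^{p-1}\big)\le\Gamma .$$

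For $p\ge2$ we have $q^{p-1}\le e^{-p(1-q)/2}$. So there is $c_0=c_0(A)$ such that $\chi<1$ whenever $\varphi\ge c_0/p$. We first construct a stopping rule with $g_\tau=\varphi$.

**Step 1: a blind start.** On $[0,1/4]$ we have $\varphi\ge1/2$. For $p\ge2c_0$, equation (5) then gives $-\varphi'/\varphi>1\ge-M'/M$ on this interval. Thus $\varphi/M$ is nonincreasing there.

Stop independently of the belief, with survival function $\varphi/M$. This gives $g_\tau=\varphi$ on $[0,1/4]$. The probability of surviving past $1/4$ is at least $1/2$.

**Step 2: a reserve.** Put $\delta=e^{-5\Gamma}/(2\Gamma)$. Split the survivors into two classes:

$$E_1=\{\tau>1/4,\ v(\pi_{1/4})>\delta\},\qquad E_2=\{\tau>1/4,\ v(\pi_{1/4})\le\delta\}.$$

Both have positive probability. Indeed, $v$ is close to $1$ for small fields, and close to $0$ for large fields in the direction of a token. It is always positive.

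Let $M_j(\gamma)=\mathbb E[v(\pi_\gamma);E_j]$ for $\gamma\ge1/4$. By (5), $-M_j'\le M_j$. So $M_2\ge c_1$ on $[1/4,\Gamma]$, for some $c_1>0$ independent of $p$.

Also by (5), the drift of $v^2$ is at most $4v^2$. Hence

$$-M_2'(\gamma)\le\mathbb E[v(\pi_\gamma)^2;E_2]\le e^{4\Gamma}\delta M_2(1/4)\le e^{5\Gamma}\delta M_2(\gamma)=\frac{M_2(\gamma)}{2\Gamma}.\tag{11}$$

**Step 3: revealing the reserve last.** Take $p>c_0/c_1$. For $y\in[0,2]$, put

$$\Psi(y,\gamma)=(1-y)_+M_1(\gamma)+\min\{1,2-y\}M_2(\gamma).$$

Suppose that $\Psi(y,\gamma)=\varphi(\gamma)$ for some $\gamma\in[1/4,\Gamma)$. There are two cases.

- If $\varphi\ge c_0/p$, then $\chi<1$, so $\partial_\gamma\Psi\ge-\varphi>\varphi'$.
- Otherwise $\Psi<M_2$, so $y>1$. Then (11) gives $\partial_\gamma\Psi\ge-\varphi/(2\Gamma)>\varphi'$.

Thus, for each $y$, the function $\Psi(y,\cdot)-\varphi$ stays nonnegative once it is nonnegative. Moreover, $\Psi$ is strictly decreasing in $y$, with $\Psi(0,1/4)=\varphi(1/4)$ and $\Psi(2,\cdot)=0$. So the equation $\Psi(y,\gamma)=\varphi(\gamma)$ has a unique solution $y(\gamma)$. This solution is continuous and nondecreasing, and $y(\Gamma)=2$.

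Give a token of class $E_j$ an independent label, uniform on $[j-1,j]$. Stop it when $y(\gamma)$ reaches its label. Then $g_\tau=\varphi$ on $[0,\Gamma]$.

By (3) and Lemma B.7 with $\sigma=0$,

$$\ell^\star=\mathsf H_0-\frac12\int\varphi\le\mathsf h_n .$$

The first claim now follows from (1) and Theorem 3.1(b).

**Step 4: blind orders fail.** Both $g_{\rm bl}$ and $\varphi$ are continuous, and $g_{\rm bl}\le\varphi$. So $\ell_{\rm bl}=\ell^\star$ would force $g_{\rm bl}=\varphi$. In that case $\varphi/M$ would be nonincreasing, that is,

$$\chi\cdot(-M'/M)\le1\qquad\text{on }[0,\Gamma).$$

For $A>1$, take $q=A^{-1/p}$. As $p\to\infty$, we have $\gamma\to3/2$ and $\chi\to\log A$. The function $M$ depends only on $\mathcal V$, and $M'(3/2)<0$ by (5). The displayed inequality therefore fails for all large $p$ whenever

$$A>A_0:=\exp\big(-M(3/2)/M'(3/2)\big).$$

Hence $\ell_{\rm bl}>\ell^\star$, and Proposition 3.3 gives the second claim. □
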